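# On the Complexity of Mining Binary Decision Diagram Rules with Exponentially Large Antecedents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the search for the antecedent of a binary decision diagram (BDD) rule in data on $n$ attributes given by a circuit. We show that two cases are NP-hard to distinguish under randomized reductions. In the first, an ordered BDD with two nodes per attribute, in an unknown order, is a perfect antecedent. In the second, no BDD of depth $O(n)$ and size $2^{\alpha n}$ that accepts a $2^{-\alpha n}$ fraction of the objects improves on guessing by a fixed margin. Here $\alpha>0$ depends on the margin and the depth constant. We give similar results for slightly superlinear depth, for unrestricted BDDs of size $n^{2-\varepsilon}$, and for explicitly listed data.

## 1 Introduction

Data mining looks for regularities among the attributes of recorded objects. Its standard form of knowledge is the association rule [1]. Maruyama, Shoudai and Miyano [15] proposed a more expressive form, the *binary decision diagram rule* (BDDR), whose antecedent and consequent are both BDDs. They judged a rule by its two I/O ratios, or by its symmetric difference ratio.

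Their problem **ABDD** asks for a good antecedent when the consequent is given. They showed it NP-complete for antecedents in positive disjunctive or conjunctive normal form. Their mining scheme, however, may return a diagram of any size. This leaves the main question open. If a very small antecedent explains the data, can one efficiently find some BDD, however large, that is better than guessing?

Hardness is known for finding small consistent ordered BDDs [13, 21], automata [8, 20], normal forms [3], and functions of a few halfspaces [10]. These results restrict the form of the hypothesis and exclude at most polynomial sizes. Hirahara [12] proved NP-hardness for general programs, with a subpolynomial gap in size. Cavalar et al. [7] treat monotone circuits under the exponential time hypothesis. Hardness for all efficient hypotheses is known under cryptographic assumptions [14], and basing it on NP faces a barrier [4].

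We obtain the largest possible gap for BDDs of linear depth. It is NP-hard, under randomized reductions, to distinguish a perfect antecedent of size $O(n)$ from the absence of any useful antecedent of size $2^{\Omega(n)}$ (Theorem 1). The large antecedent need not be ordered or read-once, and it may repeat tests adaptively. Theorem 2 covers depth of order $n\sqrt{\log n/\log\log n}$ with size $2^{n^{1-\varepsilon}}$, and arbitrary depth with size $n^{2-\varepsilon}$. These are essentially the ranges of the classical lower bounds for explicit functions [6, 17].

The reduction splits the target bit into shares by a linear system and masks each share with a very sparse random quadratic form. A sparse solution of the system combines the masks into a forest, which a small BDD can evaluate. A dense solution combines them into a rigid form, which resists large BDDs. Masking shares with hard functions is an idea of Hirahara [12]. Our analysis of bounded depth adapts the method of Ajtai [2] and of Beame, Saks, Sun and Vee [6].

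The attribute order of the small antecedent is not given to the miner, and our proofs use this. We prove nothing about BDDs that are both deep and of quadratic size or more.

The last section draws consequences for explicit data, for the scheme of [15], and for learning. In particular, under the randomized exponential time hypothesis, weakly learning these small BDDs by BDDs of linear depth takes time $2^{n^{1-o(1)}}$.

## 2 Preliminaries

Data consist of a set $X$ of objects with Boolean attributes. A BDD is a rooted acyclic graph in which each non-terminal node tests an attribute and has two outgoing edges, labeled 0 and 1. One terminal is the *goal*. We write $S(G)$ for the set of objects that reach the goal of $G$.

The *size* of $G$ is its number of nodes. Its *depth* is the largest number of tests applied to an object of $S(G)$. We call $G$ *narrow* if all its paths respect one order of the attributes, without repetition, and each attribute labels at most two nodes.

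Our consequent $B_c$ tests one *target* attribute. The antecedent $B_a$ may test only the $n$ other attributes. We call the two I/O ratios of [15]

$$\frac{|S(B_a)|}{|X|}\quad\text{and}\quad\frac{|S(B_a)\cap S(B_c)|}{|S(B_a)|}$$

the *coverage* and the *confidence*. The symmetric difference ratio is $|S(B_a)\triangle S(B_c)|/|S(B_a)|$.

An antecedent is *perfect* if $S(B_a)=S(B_c)$. It is *$(\sigma,\delta)$-informative* if its coverage is at least $\sigma$ and its confidence differs from $1/2$ by more than $\delta$.

Data are *succinct* if $X$ is the set of all inputs of a given circuit that computes the attributes. Our succinct data always have $|S(B_c)|=|X|/2$, so guessing has confidence $1/2$.

A *randomized reduction* runs in polynomial time and, for each input, has its stated property with probability at least $9/10$. Input formulas are assumed sufficiently large. Logarithms are to base 2.

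## 3 Finding an antecedent of linear depth

We begin with BDDs that apply linearly many tests to an object.

**Theorem 1** *For every integer $k\ge1$ and every $0<\delta<1/2$ there are $\alpha>0$ and a randomized reduction from 3SAT formulas of size $m$ to succinct data with $n=m^{1+o(1)}$ attributes, with the following properties.*

1. *If the formula is satisfiable, some narrow BDD is a perfect antecedent.*
2. *Otherwise, no BDD of depth at most $kn$ and size at most $2^{\alpha n}$ is $(2^{-\alpha n},\delta)$-informative.*

The size bound is optimal up to $\alpha$, since every function of $n$ attributes has a BDD of depth $n$ and size $2^{n+1}$. For the symmetric difference ratio, the theorem gives a gap between $0$ and $1/2-\delta$. Indeed, that ratio is at least one minus the confidence, and it is at least 1 when the coverage is below $1/4$.

### 3.1 Linear systems

A reduction *with gap $L$* turns a formula into an integer $\kappa\geq 1$ and a system $Hu=c$ over $\mathbb F_2$, with $c\ne0$ and $N$ unknowns. If the formula is satisfiable, some solution has Hamming weight at most $\kappa$. Otherwise every solution has weight at least $L\kappa$. The following lemma is the argument of [5].

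**Lemma 1** *For each constant $L$ there is a polynomial-time reduction with gap $L$ and $N=m^{1+o(1)}$.*

*Proof.* A projection game is a bipartite graph in which each edge requires the label of its right end to be a given function of the label of its left end. Moshkovitz and Raz [16] reduce 3SAT to such games with $m^{1+o(1)}$ edges and constant alphabets. Satisfiable formulas give satisfiable games. For other formulas, every labeling satisfies less than any prescribed constant fraction of the edges. We prescribe $1/(8L^2)$.

Take one unknown for each edge and each pair of labels that it allows. Require the unknowns of each edge to sum to 1. For a vertex $v$ and a label $a$, require the sum of the unknowns giving $a$ to $v$ to be the same on all edges at $v$. Let $\kappa$ be the number of edges. A satisfying labeling gives a solution of weight $\kappa$.

Suppose a solution has weight below $L\kappa$. Let $S_v$ be the set of labels whose sum at $v$ is 1. It has odd size. At least half of the edges have at most $2L$ nonzero unknowns. The two ends of such an edge have sets of size at most $2L$, and each label in the right set is the image of a label in the left set. Random labels from the sets $S_v$ therefore satisfy an expected fraction at least $1/(8L^2)$ of the edges. So the formula is satisfiable. ∎

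### 3.2 The data

Take a system from a reduction with gap $L$, and an integer $\nu\ge\max(N,L)$. Draw quadratic forms $Q_1,\dots,Q_N$ over $\mathbb F_2$ in $x_1,\dots,x_\nu$. Each monomial $x_ix_{i'}$, $i<i'$, enters each form independently with probability $1/(10\kappa\nu)$. Put $Q=(Q_1,\dots,Q_N)$ and $Q_u=\sum_ju_jQ_j$.

An object is a pair $(x,z)$, where $x\in\mathbb F_2^\nu$ and $z$ has one bit for each row of $H$. Its target is $\langle c,z\rangle$. Its other attributes are two copies of $x$ and the vector

$$y=H^{\mathsf T}z+Q(x).$$

Thus $n=2\nu+N\le3\nu$. For every solution $u$, the target equals $\langle u,y\rangle+Q_u(x)$.

**Lemma 2** *If the formula is satisfiable, then with probability at least $0.99$ some narrow BDD is perfect.*

*Proof.* Fix a solution $u$ of weight at most $\kappa$. The monomials of $Q_u$ form a random graph with edge probability at most $1/(10\nu)$. Its expected number of cycles is at most $\sum_{i\ge3}10^{-i}<0.01$. Suppose it is a forest, and root its trees. Then

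$$Q_u(x)=\sum_i x_i\sum_{i'\text{ a child of }i}x_{i'}.$$

The BDD stores one running sum. It first adds the attributes $y_j$ with $u_j=1$. Then, for each $i$, it tests the first copy of $x_i$. If the value is 1, it adds the second copies of the children of $i$, and otherwise it skips them. Each attribute occurs once in this order and needs two nodes, one for each value of the sum. ∎

For the rest of this section, the formula is unsatisfiable. For each solution $u$, the monomials enter $Q_u$ independently, with a common probability $p$. Since $u$ has weight at least $L\kappa$,

$$\frac12\ \ge\ p\ \ge\ \frac{1-e^{-L/(5\nu)}}2\ \ge\ \frac L{20\nu}.\tag{1}$$

The two copies of $x$ agree on every object, so we regard an antecedent as a set $F$ of points $(x,y)$. Let $U$ be the uniform measure on these points. Let $D_b$ be their distribution among the objects with target $b$. Put

$$\sigma(F)=\frac{D_1(F)+D_0(F)}2,\qquad \Delta(F)=\frac{D_1(F)-D_0(F)}2.$$

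The coverage is $\sigma(F)$, and the confidence is $1/2+\Delta(F)/(2\sigma(F))$. Since $x$ is uniform under each $D_b$,

$$|\Delta(F)|\le\sigma(F)\le2^NU(F).\tag{2}$$

Given $\langle c,z\rangle=b$, the mean of $(-1)^{\langle Hu,z\rangle}$ is 1 if $Hu=0$, is $(-1)^b$ if $Hu=c$, and is 0 otherwise. Fourier inversion in $y$ therefore gives

$$|\Delta(F)|\le\sum_{u:\,Hu=c}\Big|\mathbb E_U\big[1_F\,(-1)^{\langle u,y\rangle+Q_u(x)}\big]\Big|.\tag{3}$$

**Lemma 3** *Let $0<\beta<1$ and $L\ge400/\beta^2$. With probability at least $1-2^{-\nu}$ the following holds for all solutions $u$ and all disjoint $A_1,A_2\subseteq\{1,\dots,\nu\}$ with $a=\min(|A_1|,|A_2|)\ge\beta\nu$. The $A_1\times A_2$ coefficient matrix of $Q_u$ has rank at least $a/2$.*

*Proof.* It suffices to treat $|A_1|=|A_2|=a$. If the rank is below $a/2$, some set of at most $a/2$ rows spans all the rows. Fix this set and its entries. In their span, at least $a/2$ coordinates are determined by the others. Each of the remaining rows, of which there are at least $a/2$, thus lies in the span with probability at most $(1-p)^{a/2}$, independently.

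By (1), all of them do so with probability at most $e^{-pa^2/4}\le e^{-5\nu}$. There are at most $2^N3^\nu2^\nu\le12^\nu$ choices of $u$, of $(A_1,A_2)$ and of the spanning set. ∎

### 3.3 Dividing a BDD into rectangles

A *rectangle* is given by disjoint sets $A_1,A_2\subseteq\{1,\dots,\nu\}$. It fixes $y$ and all other coordinates of $x$, and lets $x_{A_1}$ and $x_{A_2}$ range independently over two sets. Let $d_1,d_2$ be the densities of these sets, and let $a=\min(|A_1|,|A_2|)$. The rectangle is *$\beta$-thick* if $a\ge\beta\nu$ and $d_1,d_2\ge2^{-a/8}$.

The next lemma follows the method of [2, 6]. We need a form that gives a partition and applies to any given distribution.

**Lemma 4** *Let $K\ge1$ be an integer and $0<\delta<1/2$. There is $\beta\le(\delta/(224K))^2$, with $\log(1/\beta)=O((K^2/\delta)\log(K/\delta))$, for which the following holds.*

*Let $\nu\ge\beta^{-4}$, and let $G$ be a BDD on $(x,y)$ of size $s\le2^{2\beta^3\nu}$. Suppose every path to its goal has at most $K\nu$ tests and tests every $x_i$. Let $F$ be the set of points reaching the goal, and let $\pi$ be a probability distribution on $F$. Then $F$ can be partitioned into $\beta$-thick rectangles and two sets $F',F''$ with*

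$$U(F')\le2^{-\beta\nu/32},\qquad\pi(F'')\le\delta.$$

*Proof.* Set

$$\theta=c_0(\delta/K)^3,\qquad\rho=\frac{\theta\delta}{224K},\qquad J=\lceil16K/\delta\rceil,\qquad\beta=\frac{\rho^{2K(J+1)}}{8K}.$$

We have $\log(1/(\theta\beta))=O((K^2/\delta)\log(K/(c_0\delta)))$. So a small absolute constant $c_0$ ensures

$$\theta\log\frac e{\theta\beta}\le\frac1{16}.\tag{4}$$

Cut each path to the goal into $r$ segments of $\ell$ steps, letting it wait at the goal once it arrives. Here $\ell=\lfloor\delta\beta\nu/(32K)\rfloor$ and $r=\lceil K\nu/\ell\rceil\le65K^2/(\delta\beta)$. The *trace* of a point $v\in F$ is the sequence of nodes at the segment boundaries. There are at most $s^r\le2^{\beta\nu/64}$ traces. Let $\tau_v(i)$ be the nonempty set of segments in which the path of $v$ tests $x_i$.

*Step 1: the classes.* Fix disjoint sets $\Lambda_1,\Lambda_2$ of segments. For $h=1,2$ let

$$A_h(v)=\{i:\tau_v(i)\subseteq\Lambda_h\}.$$

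These two sets are disjoint. Put two points of $F$ in the same class if they have the same trace and the same sets $A_1,A_2$, and agree outside $A_1\cup A_2$.

Each class is a rectangle. To see this, take $v,v'$ in one class, and let $v''$ agree with $v$ outside $A_2$ and with $v'$ on $A_2$. Started at the nodes of the trace, $v''$ follows $v$ in every segment outside $\Lambda_2$. It follows $v'$ in every segment outside $\Lambda_1$. Hence it has the same trace and lies in $F$. Since $A_h$ is exactly the set of variables not tested outside $\Lambda_h$, it also has the same sets $A_1,A_2$.

For $t\geq 1$, let $A_h^t(v)$ consist of the $i$ for which $\tau_v(i)\subseteq\Lambda_1\cup\Lambda_2$ and $|\tau_v(i)\cap\Lambda_h|\ge t$. Call $v$ *regular* if $a=\min_h|A_h(v)|\ge\beta\nu$ and, for some $t\le2K$,

$$|A_h(v)\triangle A_h^t(v)|\le\theta a\qquad(h=1,2).$$

*Step 2: few regular points lie in classes that are not thick.* Fix a trace. For $v$ with this trace, let $Z(v)$ be the subcube of all points that agree with $v$ outside $A_1(v)$. It consists of the points that have the same $y$ and, started at the nodes of the trace, follow $v$ in all segments outside $\Lambda_1$. Distinct subcubes of this kind are therefore disjoint.

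Fix such a subcube $Z$, together with $t$ and $a$. The set $A_2^t$ depends only on the segments outside $\Lambda_1$, so it is the same for all points of $Z$ with our trace. By (4), the regular points with these parameters have at most

$$\Big(\frac{e\nu}{\theta a}\Big)^{\theta a}\le2^{a/16}$$

different sets $A_2$. Within $Z$, the set $A_2$ determines the class, and that class occupies a fraction $d_1$ of $Z$. The regular points with $d_1<2^{-a/8}$ thus occupy a fraction at most $2^{-a/16}$ of $Z$.

Sum over subcubes, traces, $t$ and $a$, and argue likewise for $d_2$. The set $F'$ of regular points in classes that are not thick satisfies

$$U(F')\le4K\nu\, s^r\,2^{-\beta\nu/16}\le2^{-\beta\nu/32}.$$

*Step 3: most points are regular.* Choose $j$ uniformly from $\{2,\dots,J+1\}$ and put $q=\rho^j$. Independently put each segment in $\Lambda_1$ with probability $q$, in $\Lambda_2$ with probability $q$, and otherwise in neither.

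Fix $v\in F$, and let $n_t$ be the number of $i$ with $|\tau_v(i)|=t$. Since $\sum_ttn_t\le K\nu$, some $t\le2K$ has $n_t\ge\nu/(4K)$. For $j\ge1$, let $t_j$ be the least $t$ that maximizes $n_t\rho^{jt}$. Since $\rho<1/(4K)$, we have $1\le t_j\le2K$. The sequence $t_j$ is non-increasing, so it changes fewer than $2K$ times. Except with probability $4K/J\le\delta/4$, we therefore have $t_{j-1}=t_j=t_{j+1}$.

Fix such a $j$, and put $t=t_j$ and $E=n_tq^t$. Then $E\ge\nu q^{2K}/(4K)\ge2\beta\nu$. Maximality at $j-1$ and at $j+1$ gives

$$n_{t'}q^{t'}\le\rho^{|t'-t|}E\qquad\text{for all }t'.\tag{5}$$

The number of $i\in A_h(v)$ with $|\tau_v(i)|=t$ has mean $E$. Each such $i$ shares a segment with at most $t\ell$ indices, including itself, so the variance is at most $2K\ell E$. By Chebyshev's inequality, $|A_h(v)|<E/2$ has probability at most $8K\ell/E\le\delta/8$.

An index in $A_h\setminus A_h^t$ has $|\tau_v(i)|<t$. An index in $A_h^t\setminus A_h$ has $|\tau_v(i)|=t+d$ for some $d\ge1$. A given index of the latter size lies in $A_h^t$ with probability at most $\binom{t+d}dq^t(2q)^d\le(6K)^dq^{t+d}$. By (5),

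$$\mathbb E\,|A_h\triangle A_h^t|\le E\sum_{d\ge1}\big(\rho^d+(6K\rho)^d\big)\le14K\rho E.$$

By Markov's inequality, this size exceeds $\theta E/2$ with probability at most $28K\rho/\theta=\delta/8$.

Adding the failure probabilities for $j$ and for both values of $h$, we see that $v$ is regular with probability at least $1-\delta$. Hence some fixed $\Lambda_1,\Lambda_2$ leave irregular points of $\pi$-measure at most $\delta$. Let $F''$ consist of the irregular points outside thick classes. ∎

### 3.4 Proof of Theorem 1

**Lemma 5** *Let $\beta$ be given by Lemma 4 for $K=3k+1$ and $\delta$. Suppose*

$$L\ge400/\beta^2,\qquad\nu\ge\max(64N/\beta,\ \beta^{-4},\ L),$$

*and the formula is unsatisfiable. With probability at least $1-2^{-\nu}$, no BDD of depth at most $kn$ and size at most $2^{\beta^3\nu}$ is $(2^{-\beta^3\nu},\delta)$-informative.*

*Proof.* Assume the conclusion of Lemma 3, and take such a BDD with coverage $\sigma\ge2^{-\beta^3\nu}$. Identify the two copies of $x$. Add a step counter that rejects a path needing more than $kn$ tests. Before the goal, add a chain that tests every $x_i$ and ignores the answers.

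These changes do not affect any object. The new BDD has size at most $2^{2\beta^3\nu}$, and its paths to the goal have at most $K\nu$ tests. Apply Lemma 4, with $\pi$ equal to $(D_0+D_1)/2$ conditioned on $F$.

Consider a thick rectangle and a solution $u$. On the rectangle, $\langle u,y\rangle+Q_u(x)$ is the sum of a bilinear form in $(x_{A_1},x_{A_2})$, a function of $x_{A_1}$, and a function of $x_{A_2}$. The bilinear form has rank $R\ge a/2$, and its sign matrix has spectral norm $2^{(|A_1|+|A_2|-R)/2}$. So the mean of $(-1)^{\langle u,y\rangle+Q_u(x)}$ over the rectangle has absolute value at most

$$\frac{2^{-R/2}}{\sqrt{d_1d_2}}\le2^{-a/8}\le2^{-\beta\nu/8}.$$

Apply (3) to the union of the thick rectangles, and (2) to $F'$ and $F''$. This gives

$$|\Delta(F)|\le2^{N-\beta\nu/8}+2^{N-\beta\nu/32}+\delta\sigma\le2^{1-\beta\nu/64}+\delta\sigma.$$

The confidence therefore differs from $1/2$ by at most $2^{\beta^3\nu-\beta\nu/64}+\delta/2\le\delta$. ∎

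For Theorem 1, $\beta$ is a constant. Use Lemma 1 with $L=\lceil400/\beta^2\rceil$, and take the least $\nu$ allowed by Lemma 5. Then $n=O(N)=m^{1+o(1)}$. Lemmas 2 and 5 give the theorem with $\alpha=\beta^3/3$. ∎

## 4 Finding an antecedent of larger depth

We now relax the depth bound, and also remove it at the cost of a smaller size bound.

**Theorem 2** *For all $0<\delta,\varepsilon<1/2$ there are $\gamma>0$ and a randomized reduction from 3SAT to succinct data with $n$ attributes, with the following properties. If the formula is satisfiable, some narrow BDD is perfect. Otherwise none of the following is $(2^{-n^{1-\varepsilon}},\delta)$-informative:*

1. *a BDD of depth at most $\gamma n\sqrt{\log n/\log\log n}$ and size at most $2^{n^{1-\varepsilon}}$;*
2. *a BDD of any depth, or a Boolean circuit of fan-in two, of size at most $n^{2-\varepsilon}$.*

This requires a nearly linear gap. The use of power sums of Reed–Solomon symbols for polynomial gaps comes from [18]. We combine it with the encoding of Parvaresh and Vardy [19] and a count of zeros as in [11]. Approximation factors for codes have been studied further [22], and we claim no priority for the next lemma.

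**Lemma 6** *For every $\eta>0$ there is a polynomial-time reduction with gap $N^{1-\eta}$.*

*Proof.* We start from the NP-complete problem of solving quadratic equations over $\mathbb F_2$ [9]. Write each equation as $\sum\lambda_{ll'}w_lw_{l'}=0$, with unknowns $w_1,\dots,w_m$ and with $w_0=1$.

Fix a large constant $g$. Put $h=m^g$ and $T=h^g$. Let $q$ be the power of two with $4ghm\le q<8ghm$, and let $\mathbb F_q(\zeta)$ be an extension of degree $m$.

The binary unknowns are $u(l,l',p,a)$, for $0\le l,l'\le m$, $p\in\mathbb F_q$ and $a\in\mathbb F_q^g$. For $j\in\{0,\dots,2h-2\}^g$, write $a^j=\prod_{i=0}^{g-1}a_i^{j_i}$, with $0^0=1$. We impose four conditions.

- **(i)** The function $p\mapsto\sum_au(l,l',p,a)a^j$ is a polynomial $M_j^{ll'}$ of degree at most $q/2$. Its value at $\zeta$ depends only on $l,l'$ and $e=\sum_ij_ih^i$. Denote this value by $\mu_e^{ll'}$.
- **(ii)** For $e<T$, we have $\mu_{2e}^{ll'}=(\mu_e^{ll'})^2$ and $\mu_e^{ll'}=\mu_e^{l'l}$.
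- **(iii)** For $e<T$, we have $\mu_{e+1}^{0l'}=\sum_{l\ge1}\zeta^{l-1}\mu_e^{ll'}$, and $\sum\lambda_{ll'}\mu_e^{ll'}=0$ for each equation.
- **(iv)** $\mu_0^{00}=1$.

Squaring is additive in characteristic two, so these conditions form a system $Hu=c$ over $\mathbb F_2$ of polynomial size.

Suppose $w$ solves the quadratic equations, and put $\omega=\sum_{l\ge1}w_l\zeta^{l-1}$. Let $f_i$ be the polynomial over $\mathbb F_q$ of degree below $m$ with $f_i(\zeta)=\omega^{h^i}$. Set $u(l,l',p,a)=w_lw_{l'}$ when $a=(f_0(p),\dots,f_{g-1}(p))$, and set it to 0 otherwise. Then $\mu_e^{ll'}=w_lw_{l'}\omega^e$, and all conditions hold. The weight is at most $\kappa=(m+1)^2q$.

Conversely, let $u$ be a solution of weight below $T/2$. Fix $l,l'$ and omit them from the notation. Let $W_p$ be the number of $a$ with $u(p,a)=1$.

The polynomial matrix $(M_{j+j'})$, indexed by $j,j'\in\{0,\dots,h-1\}^g$, has rank at most $W_p$ at the point $p$. Let $R$ be its rank over the field of rational functions. A nonzero $R\times R$ minor has degree at most $Rq/2$, and vanishes at $p$ to order at least $R-W_p$. Hence $\sum_p(R-W_p)\le Rq/2$, and so $R\le\sum_pW_p<T/2$.

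At $\zeta$, the matrix becomes the Hankel matrix $(\mu_{e+e'})_{e,e'<T}$, whose rank is at most $R$. Its first $R+1$ columns are dependent. So $\mu_0,\dots,\mu_{T-1}$ begin an infinite sequence $\tilde\mu$ that satisfies a linear recurrence with a monic characteristic polynomial $P$ of degree at most $R$.

The sequences $(\tilde\mu_{2e})$ and $(\tilde\mu_e^2)$ both satisfy the recurrence whose coefficients are the squares of those of $P$. By (ii) they agree on the first $R$ terms, so they are equal. The rational series $\Phi(Z)=\sum_e\tilde\mu_eZ^e$ therefore satisfies $(Z\Phi)'=\Phi^2$.

Comparing pole orders shows that all poles of $\Phi$ are simple. Over the algebraic closure, write $\Phi=\phi(Z)+\sum_sc_s/(1+sZ)$, with $\phi$ a polynomial and all $c_s,s\ne0$. The identity gives $c_s=c_s^2$ and $(Z\phi)'=\phi^2$. Thus $c_s=1$ and $\phi\in\{0,1\}$. It follows that

$$\mu_e^{ll'}=\sum_{s\in S^{ll'}}s^e\qquad(e<T)$$

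for a set $S^{ll'}$, which contains 0 if $\phi=1$. Its elements are roots of $P$. So the union of all the sets $S^{ll'}$ has fewer than $T/2$ elements.

By (iv), there is some $s\in S^{00}$. Let $C_{ll'}\in\mathbb F_2$ indicate whether $s\in S^{ll'}$. By the Vandermonde determinant, the linear identities in (ii) and (iii) hold separately for $s$. Hence $C$ is symmetric, $\sum\lambda_{ll'}C_{ll'}=0$ for each equation, and

$$sC_{0l'}=\sum_{l\ge1}\zeta^{l-1}C_{ll'}.$$

Taking $l'=0$ gives $s=\sum_{l\ge1}\zeta^{l-1}C_{l0}$. Since $1,\zeta,\dots,\zeta^{m-1}$ are linearly independent, $C_{ll'}=C_{l0}C_{l'0}$ for all $l,l'$. So $w_l=C_{l0}$ solves the quadratic equations.

The gap is $T/(2\kappa)=\Theta(m^{g^2-g-3})$, while $N=\Theta(m^{g^2+2g+3})$. A large enough $g$ proves the lemma. ∎

**Lemma 7** *Let each monomial $x_ix_{i'}$, $i<i'$, enter a quadratic form $Q$ in $\nu$ variables independently with probability $p\le1/2$. Put $h=\lfloor\nu/2\rfloor$, and let $d$ be even with $4\le d\le\min(ph,h/20)$. For any fixed $f:\mathbb F_2^\nu\to[-1,1]$,*

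$$\Pr_Q\Big[\,\big|\mathbb E_xf(x)(-1)^{Q(x)}\big|>2^{-h/40}\Big]\le2^{-hd/40}.$$

*Proof.* Let $Z$ be the inner expectation. Expand $Z^d$ using $d$ independent points $x$, and let $\xi_i\in\mathbb F_2^d$ collect their $i$-th coordinates. Averaging over $Q$ gives $\mathbb EZ^d\le\mathbb E(1-2p)^\Gamma$, where $\Gamma$ counts the pairs $i\le h<i'\le2h$ with $\langle\xi_i,\xi_{i'}\rangle=1$.

Call $\xi$ *light* if $\langle\xi_i,\xi\rangle=1$ for fewer than $h/4$ indices $i\le h$. A nonzero vector is light with probability at most $e^{-h/8}$. These events are independent for linearly independent vectors. If more than $2^{d/2}$ vectors are light, then $d/2$ linearly independent ones are. This has probability at most $2^{d^2/2}e^{-hd/16}\le2^{-hd/16}$.

Otherwise each of the $h$ vectors $\xi_{i'}$ independently contributes a factor with mean at most $2^{-d/2}+e^{-ph/2}\le2^{-d/4}$. Therefore

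$$\mathbb EZ^d\le2^{-hd/16}+2^{-hd/4}\le2^{-hd/20},$$

where we used $hd\ge320$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Put $\eta=\varepsilon/10$. Use Lemma 6 with $L=N^{1-\eta}$, and construct the data with $\nu=\lceil N^{1+\eta}\rceil$. Lemma 2 handles satisfiable formulas. Suppose the formula is unsatisfiable.

For part 1, let $k=\lceil\gamma\sqrt{\log n/\log\log n}\rceil$. In Lemma 5, $\log(1/\beta)=O(k^2\log k)$, with a constant depending on $\delta$. A small enough $\gamma$ thus gives $\beta\ge\nu^{-\eta/2}$. The hypotheses of that lemma then hold, and $\beta^3\nu\ge n^{1-\varepsilon}$.

For part 2, fix a solution $u$ and a set $F$. Apply Lemma 7 to $Q_u$ and $f(x)=\mathbb E_y1_F(x,y)(-1)^{\langle u,y\rangle}$, with $d=2\lfloor Lh/(40\nu)\rfloor$. This is allowed by (1), and $hd/40\ge\nu^{2-4\eta}$.

There are at most $2^N$ solutions, and $2^{O(n^{2-\varepsilon}\log n)}$ sets $F$ of the stated complexity. By a union bound, with probability $1-o(1)$ every term of (3) is at most $2^{-h/40}$ for all these sets. Then $|\Delta(F)|\le2^{N-h/40}\le2^{-\nu/100}$, so none of them is informative. ∎

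## 5 Explicit data and mining schemes

We now return to data listed object by object. If $M$ objects have any perfect antecedent, one can find a perfect decision tree with fewer than $2M$ nodes and depth at most $n$. For BDDs of this depth, and somewhat beyond, memorizing the data in this way is optimal up to a logarithmic factor.

**Theorem 3** *For every $0<\delta<1/2$ and every integer $C\ge2$ there are $\alpha,\gamma>0$ and a randomized reduction from 3SAT to explicit data with $n$ attributes and $M=n^C$ objects, with the following properties.*

1. *If the formula is satisfiable, some narrow BDD is perfect and has coverage at least $1/2-\delta$.*
2. *Otherwise, every BDD of depth at most $\gamma n\sqrt{\log n/\log\log n}$, size at most $\alpha M/\log M$ and coverage at least $\delta$ has confidence at most $1/2+\delta$.*

*Proof.* Apply Theorem 2 with $\delta/2$ and $\varepsilon=1/3$. Its proof succeeds with probability at least $0.98$. Draw $M$ independent objects. Part 1 follows from Hoeffding's inequality.

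For part 2, equip each BDD of the stated size with a counter that rejects beyond the depth bound. This leaves its size polynomial. If its depth on the sample is within the bound, it also leaves its behavior on the sample unchanged.

There are $2^{O(\alpha M)}$ such BDDs. For small $\alpha$, Hoeffding's inequality and a union bound apply to all of them at once. With probability $1-o(1)$, the sample fractions of $S(B_a)$ and $S(B_a)\cap S(B_c)$ are within $\delta^2/4$ of their true values. Sample coverage at least $\delta$ then implies true coverage at least $\delta/2$, and hence true confidence at most $1/2+\delta/2$. The sample confidence is at most $1/2+\delta/2+2(\delta^2/4)/\delta=1/2+\delta$. ∎

The scheme of [15] builds a decision tree and then merges nodes. Its paths need at most $n$ tests, so Theorem 3 applies to it, and to every polynomial-time variant with that property.

Finally, fix $\delta>0$. A *weak learner* receives independent examples from an arbitrary distribution on $\{0,1\}^n$, labeled by a narrow BDD in an unknown order. With probability at least $2/3$, it outputs a hypothesis of accuracy at least $1/2+\delta$.

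**Corollary 4** *Fix $0<\delta,\varepsilon<1/2$.*

1. *Unless NP = RP, no polynomial-time weak learner outputs BDDs of depth at most $\gamma n\sqrt{\log n/\log\log n}$, for some $\gamma=\gamma(\delta)>0$. Nor does one output BDDs or circuits of size at most $n^{2-\varepsilon}$.*
2. *Unless 3SAT formulas of size $m$ can be decided in randomized time $2^{o(m)}$, no weak learner with running time $2^{n^{1-\varepsilon}}$ outputs BDDs of depth $O(n)$.*

*Proof.* Use Theorem 2 for part 1 and Theorem 1 for part 2, each with $\delta/8$ in place of $\delta$. Run the learner, within its time bound, on random objects. Enforce the stated depth or size bound on its output, and estimate the accuracy on fresh objects.

For a satisfiable formula, the accuracy is at least $1/2+\delta$ with probability at least $0.6$. Suppose the formula is unsatisfiable. The size of the output is at most the running time, so the theorems apply to it. Its accuracy is $1/2+\Delta(F)$, which is at most $1/2+\delta/4$ with probability at least $0.9$.

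This decides 3SAT with bounded error. In part 1 it gives NP ⊆ BPP, and hence NP = RP. In part 2 the total time is $2^{o(m)}$, because $n=m^{1+o(1)}$. ∎
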